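# ON THE LIMITS OF SUFFICIENT CONDITIONS FOR GLOBAL PARETO SOLUTIONS OVER NORMALLY INDEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far compactness of the level set can be relaxed in the sufficient conditions of Bao and Mordukhovich for global Pareto maximizers. Let $1<p<\infty$, and let $E$ be a separable Banach space with a Fréchet differentiable norm. We construct one Lipschitzian equilibrium constraint that lifts every closed subset of $E$ to a normally independent subset of $E\oplus_p\ell^p$ without affecting the normal cone conditions. This yields a linear objective on a bounded contractible set in Hilbert space for which all hypotheses except compactness hold at every feasible point other than the global minimizers. In contrast, compactness is redundant under the two alternatives of their theorem that require a sequentially normally compact constraint set, provided that the norm is uniformly convex and uniformly smooth. In every infinite-dimensional Fréchet smooth space, this last conclusion fails for some smooth norm arbitrarily close to the given one.

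*2020 Mathematics Subject Classification.* 49J53, 90C29, 41A65, 46B20.

*Key words and phrases.* Pareto efficiency, sufficient optimality conditions, normal independence, sequential normal compactness, nearest points.

## 1. Introduction

This paper addresses the range of validity of first-order sufficient conditions for the multiobjective problem

$$\Theta\text{-maximize } F(x)\quad\text{subject to}\quad x\in\Omega. \tag{1.1}$$

Here $F\colon X\rightrightarrows Z$ acts between Banach spaces, and $Z$ is ordered by a closed convex cone $\Theta$. A pair $(\bar x,\bar z)$ with $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ is a *global Pareto maximizer* if $F(\Omega)\cap(\bar z+\Theta)=\{\bar z\}$.

For scalar problems with convex constraints, Hiriart-Urruty and Ledyaev [9] and Dutta [5] certified global maxima by comparing subgradients with normals along one level set. Bao and Mordukhovich carried this approach over to weak Pareto solutions [2] and to Pareto solutions [3]. They replaced convexity of $\Omega$ by *normal independence*:

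$$-\nabla\|\cdot-x\|(u)\notin N(u;\Omega)\quad\text{for all distinct }x,u\in\Omega. \tag{1.2}$$

In Hilbert space, (1.2) says that no normal ray meets the set again. Their main result [3, Theorem 3.2] also assumes that the level set

$$L:=\{u\in\Omega\mid \bar z\in F(u)+\Theta\} \tag{1.3}$$

is compact, and that one of three sequential normal compactness (SNC) requirements holds. Alternatives (a) and (c) ask that $\Omega$ be SNC. Alternative (b) asks nothing of $\Omega$ and is automatic for Lipschitzian costs with values in $\mathbb R^m$.

Compactness of $L$ is a severe restriction in infinite dimensions. It is used only to produce one nearest point, and it is not repeated in the statement of [3, Corollary 3.5]. One may therefore hope that normal independence can take its place. We show that the answer depends on the SNC alternative and on the norm.

- **Under (b), normal independence cannot replace compactness.** Any closed set in a separable space with a smooth norm becomes normally independent after we add a variable $y\in\ell^p$ and a fixed equilibrium constraint $0\in-y+Q(x)$. The attainable values and the validity of the normal cone conditions do not change (Theorem 3.1). In the resulting Hilbert space example, every feasible point that is not a global minimizer is certified as a global maximizer (Corollary 3.3). Every closed convex subset of a Hilbert space that is not boundedly compact contains such an example (Corollary 3.4).
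- **Under (a) or (c), compactness can be deleted** if the norm is uniformly convex and uniformly smooth (Theorem 4.1). This covers Hilbert spaces and $L^p$ for $1<p<\infty$.
- **Smoothness of the norm is not enough for this.** Every infinite-dimensional Fréchet smooth space has smooth norms, arbitrarily close to the given one, that admit a counterexample satisfying (a), (b), and (c) together (Theorem 4.3).

The closest earlier relaxation of compactness known to us imposes generalized convexity on the level set; see [3, Remark 3.3(iv)] and the results of [2] quoted there. Our positive result rests on a relative version of the nearest point theorems of Stechkin [17], Edelstein [6], and Lau [12]. The examples use the classical fact that smooth functions can avoid critical points in infinite dimensions; see [1]. The additional difficulty here is that the functions are prescribed: they are the distances from all points of the very set being constructed.

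Section 2 collects the definitions and the results that we quote. Section 3 contains the lifting theorem and its consequences. Section 4 treats SNC constraint sets, and Section 5 lists what remains open.

## 2. Tools of variational analysis and generalized differentiation

All spaces are real, and the notation follows [3, 14]. We call a norm *smooth* if it is Fréchet differentiable off the origin, and we denote its derivative by $J$. A space with a smooth norm is Asplund. Condition (1.2) reads $J(x-u)\notin N(u;\Omega)$.

The *Fréchet normal cone* $\widehat N(u;\Omega)$ consists of all $x^*$ with $\langle x^*,x-u\rangle\le o(\|x-u\|)$ for $x\in\Omega$. It is convex and norm closed. The *limiting normal cone* $N(u;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N(u_k;\Omega)$ with $u_k\to u$ in $\Omega$. The set $\Omega$ is *SNC* at $u$ if every such weak\* null sequence is norm null.

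For a subset of $X\times Z$, consider sequences of Fréchet normals $(x_k^*,z_k^*)$ of the same kind. The set is *PSNC* with respect to $X$ if $x_k^*\xrightarrow{w^*}0$ and $\|z_k^*\|\to0$ imply $\|x_k^*\|\to0$. It is *strongly PSNC* if weak\* convergence of $z_k^*$ to zero suffices. The properties with respect to $Z$ are defined symmetrically.

Put $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\}$ and

$$\partial F(u,z):=\{x^*\mid (x^*,-z^*)\in N((u,z);\operatorname{epi}F)\text{ for some }\|z^*\|=1\}.$$

The *singular subdifferential* $\partial^\infty F(u,z)$ consists of the weak\* limits of $x_k^*$, where $(x_k^*,z_k^*)$ are Fréchet normals to $\operatorname{epi}F$ at points tending to $(u,z)$ and $\|z_k^*\|\to0$.

Our *standing assumptions* are the following.

**(H1)** $Z$ is Asplund, and $\Theta$ is a closed convex cone that is not a subspace.

**(H2)** The norm of $X$ is smooth, and $\operatorname{epi}F$ is closed.

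**(H3)** $\Omega$ is closed, $\bar x\in\Omega$, and $\bar z\in F(\bar x)$.

In particular, $L$ is nonempty and closed.

**Definition 2.1 (normal cone test).** The pair $(F,\Omega)$ *passes the test at* $\bar z$ if for every $u\in L$ we have

$$0\notin\partial F(u,\bar z)+N(u;\Omega),\qquad \partial^\infty F(u,\bar z)\cap(-N(u;\Omega))=\{0\}, \tag{2.1}$$

$$\big[\partial F(u,\bar z)\cup\partial^\infty F(u,\bar z)\big]+N(u;\Omega)\subset N(u;\Omega). \tag{2.2}$$

The SNC alternatives at $u\in L$ are:

(a) $\Theta$ is SNC at $0$, and $\Omega$ is SNC at $u$.

(b) $\Theta$ is SNC at $0$, and $\operatorname{epi}F$ is PSNC with respect to $X$ at $(u,\bar z)$.

(c) $\Omega$ is SNC at $u$, $\operatorname{epi}F$ is PSNC with respect to $Z$ at $(u,\bar z)$, and $\partial^\infty F(u,\bar z)=\{x^*\mid(x^*,0)\in N((u,\bar z);\operatorname{epi}F)\}$.

We also need implication (3.5) of [3], which can be written as

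$$F(L)\cap(\bar z+\Theta)=\{\bar z\}. \tag{2.3}$$

**Theorem 2.2** ([3, Theorem 3.2]). *Suppose that $(F,\Omega)$ passes the test at $\bar z$, that (2.3) holds, and that one of* (a)–(c) *holds at each $u\in L$. If $\Omega$ is normally independent and $L$ is compact, then $(\bar x,\bar z)$ is a global Pareto maximizer.*

For a Lipschitzian function $f\colon X\to\mathbb R$ and $\Theta=\mathbb R_+$, both (b) and (2.3) are automatic, while (a) and (c) reduce to the SNC property of $\Omega$. The test then becomes

$$0\notin\partial f(u)+N(u;\Omega)\subset N(u;\Omega)\quad\text{whenever }u\in\Omega,\ f(u)=\bar z. \tag{2.4}$$

We use three published results.

- *Intersection rule* [14, Theorem 3.4]. Let $\Xi_1,\Xi_2\subset X\times Z$ be closed, and let $N(w;\Xi_1)\cap(-N(w;\Xi_2))=\{0\}$ at a common point $w$. Suppose that at $w$ either $\Xi_1$ is SNC, or $\Xi_1$ is PSNC with respect to $Z$ and $\Xi_2$ is strongly PSNC with respect to $X$. Then $N(w;\Xi_1\cap\Xi_2)\subset N(w;\Xi_1)+N(w;\Xi_2)$.
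- *Covering criterion* [14, Theorem 4.1]. Let $G$ be a closed-graph mapping between Asplund spaces. Suppose that $\|x^*\|\ge c\|y^*\|$, with fixed $c>0$, for all Fréchet normals $(x^*,-y^*)$ to its graph near a given point. Then there is $\mu>0$ such that $y+\mu r\mathbb B\subset G(x+r\mathbb B)$ for all $(x,y)\in\operatorname{gph}G$ near that point and all small $r>0$.
- *Fort's theorem* [8]. An upper semicontinuous mapping from a completely metrizable space to the nonempty compact subsets of a metric space is lower semicontinuous at a dense set of points.

The next statement is the core of the proof given in [3]. We recall the argument to make clear that it does not use compactness.

**Proposition 2.3 (absence of nearest points).** *Under the assumptions of Theorem 2.2 other than compactness, no point of $\Omega\setminus L$ has a nearest point in $L$.*

*Proof.* Fix $u\in L$ and put $\Xi_1:=\operatorname{epi}F$ and $\Xi_2:=\Omega\times\{\bar z\}$, so that $\Xi_1\cap\Xi_2=L\times\{\bar z\}$. The $Z^*$-components of Fréchet normals to $\Xi_1$ lie in $N(0;\Theta)$. Hence each of (a)–(c) supplies the SNC or PSNC assumptions of the intersection rule, and each implies the last equality in (c).

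Thus, whenever $(x^*,-z^*)\in N((u,\bar z);\Xi_1)$, either $z^*\ne0$ and $x^*/\|z^*\|\in\partial F(u,\bar z)$, or $z^*=0$ and $x^*\in\partial^\infty F(u,\bar z)$. Now (2.1) gives the qualification condition, and the intersection rule together with (2.2) gives $N(u;L)\subset N(u;\Omega)$. If $u$ were nearest in $L$ to some $x\in\Omega\setminus L$, we would have $J(x-u)\in\widehat N(u;L)\subset N(u;\Omega)$, contrary to (1.2). □

## 3. Normal independence via equilibrium constraints

Fix $1<p<\infty$ and a separable Banach space $E\ne\{0\}$ with a smooth norm. Put $Y:=\ell^p$, and equip $X:=E\times Y$ with the smooth norm $(\|a\|^p+\|y\|^p)^{1/p}$. Here is the main result of the paper.

**Theorem 3.1 (universal lifting).** *For every $\varepsilon>0$ there is a mapping $Q\colon E\rightrightarrows Y$, Lipschitzian in the Hausdorff metric, whose values consist of nonnegative sequences of $\ell^1$-norm at most $\varepsilon$, with the following properties. For every nonempty closed $A\subset E$, the set*

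$$\Omega_A:=\{(a,y)\mid a\in A,\ 0\in-y+Q(a)\}$$

(i) *is closed, and is homeomorphic to $A\times\mathbb R^{\mathbb N}$ by a map preserving the coordinate $a$;*

(ii) *is normally independent;*

(iii) *passes the test at $\bar z$ with the cost $\widetilde F(a,y):=F(a)$ if and only if $(F,A)$ does, for every $F\colon E\rightrightarrows Z$ with closed epigraph and every $\bar z\in F(A)$.*

*Moreover, $\widetilde F(\Omega_A)=F(A)$, and conditions* (b) *and (2.3) hold for one problem if and only if they hold for the other.*

*Proof.* Proposition 3.2 below provides a $C^1$ curve $\gamma\colon\mathbb R\to\ell^p$ with these properties:

(G1) $\gamma(s)\ge0$ and $\beta:=\sup_s\|\gamma(s)\|_1<\infty$.

(G2) One coordinate of $\gamma$ is a function $\rho$ with $\rho'>0$, and $\gamma(s_k)$ has no convergent subsequence if $|s_k|\to\infty$.

(G3) $\frac{d}{ds}\|\gamma(s)\|^p>0$ for all $s$, and $\frac{\partial}{\partial s}\|\gamma(s)-\gamma(t)\|^p\ne0$ for $s\ne t$.

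**Step 1: construction.** Take a countable family of functionals that separates the points of $E$. Compose these functionals and their negatives with smooth functions that rise from $0$ to $1$ across an interval with rational endpoints, using one function for each such interval. We obtain $C^1$ functions $\chi_n\colon E\to[0,1]$, $n\in\mathbb N$, with bounded derivatives, such that

$$a\ne a'\ \Longrightarrow\ \chi_n(a)=1\text{ and }\chi_n(a')=0\text{ for some }n. \tag{3.1}$$

Choose $\varepsilon_n>0$ with $\beta\sum_n\varepsilon_n(1+\sup\|\nabla\chi_n\|)\le\varepsilon$. Split the coordinates of $Y$ into blocks $Y_n=\ell^p\oplus_p\ell^p$. For $s=(s_n)\in\mathbb R^{\mathbb N}$ define

$$q_n(a,s_n):=\varepsilon_n\big(\chi_n(a)\gamma(s_n),\ (1-\chi_n(a))\gamma(s_n)\big)\in Y_n,$$

$$q(a,s):=(q_n(a,s_n))_{n},\qquad Q(a):=q(a,\mathbb R^{\mathbb N}),\qquad\Phi(a,s):=(a,q(a,s)).$$

Then $q(a,s)\ge0$, $\|q(a,s)\|_1\le\varepsilon$, and $q(\cdot,s)$ is $2\varepsilon$-Lipschitzian. So $Q$ has the stated properties, and $\Omega_A=\Phi(A\times\mathbb R^{\mathbb N})$.

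Give $\mathbb R^{\mathbb N}$ the product topology. By uniform convergence, $q$ and $T(a,s):=\nabla_aq(a,s)$ are jointly continuous, the latter in the operator norm. The vectors $\tau_n(a,s):=\partial q(a,s)/\partial s_n\in Y_n$ are nonzero and depend continuously on $(a,s)$.

The two halves of $q_n(a,s_n)$ add up to $\varepsilon_n\gamma(s_n)$, so $\Phi$ is injective. Suppose that $\Phi(a_k,s^k)$ converges, with $a_k\in A$. Then $a_k$ converges in $A$ and $\gamma(s_n^k)$ converges for each $n$. By (G2), each sequence $(s_n^k)_k$ converges. This proves (i).

**Step 2: normal cones.** Let $u=\Phi(a,s)\in\Omega_A$ and $T=T(a,s)$. We claim that

$$N(u;\Omega_A)=\big\{(a^*,y^*)\ \big|\ a^*+T^*y^*\in N(a;A),\ \ \langle y^*,\tau_n(a,s)\rangle=0\text{ for all }n\big\}. \tag{3.2}$$

We first prove this with $\widehat N$ on both sides. The inclusion "$\subset$" follows by testing a Fréchet normal along $a'\mapsto\Phi(a',s)$, $a'\in A$, and along the curves on which only $s_n$ varies.

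Conversely, let $(a^*,y^*)$ belong to the right-hand side, and suppose first that $y^*$ is supported on the first $m$ blocks. Then

$$\varphi(a',s'):=\langle a^*,a'\rangle+\langle y^*,q(a',s')\rangle$$

is a $C^1$ function of $(a',s_1',\dots,s_m')$. At $(a,s)$ its derivative in $a'$ is $a^*+T^*y^*$, and its other partial derivatives vanish. Put $\Delta:=\|\Phi(a',s')-u\|$. We have $\|a'-a\|\le\Delta$ and $|\rho(s_n')-\rho(s_n)|\le2\Delta/\varepsilon_n$. Hence $|s'_n-s_n|=O(\Delta)$ for $n\le m$ as $\Delta\to0$. For $a'\in A$ it follows that

$$\varphi(a',s')-\varphi(a,s)=\langle a^*+T^*y^*,a'-a\rangle+o(\Delta)\le o(\Delta),$$

so $(a^*,y^*)\in\widehat N(u;\Omega_A)$. For general $y^*$, let $y^*_{(m)}$ be its truncation to the first $m$ blocks. The pairs $(a^*+T^*(y^*-y^*_{(m)}),\,y^*_{(m)})$ are Fréchet normals by the case just treated, and they converge in norm to $(a^*,y^*)$.

Now consider limiting normals. The inclusion "$\subset$" in (3.2) follows from the Fréchet formula, assertion (i), and the norm continuity of $T$ and $\tau_n$. For the converse, take $a_k\to a$ in $A$ and $v_k^*\in\widehat N(a_k;A)$ with $v_k^*\xrightarrow{w^*}a^*+T^*y^*$. Define $y_k^*$ blockwise by

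$$y^*_{k,n}:=y_n^*-\frac{\langle y_n^*,\tau_{k,n}\rangle}{\|\tau_{k,n}\|}J(\tau_{k,n}),\qquad\tau_{k,n}:=\tau_n(a_k,s).$$

Then $y_k^*$ annihilates every $\tau_{k,n}$. The correction in block $n$ has norm at most $\|y_n^*\|$ and tends to zero as $k\to\infty$. Hence $y_k^*\to y^*$ in norm, by dominated convergence. The pairs $(v_k^*-T(a_k,s)^*y_k^*,\ y_k^*)$ are Fréchet normals at $\Phi(a_k,s)$ and converge weak\* to $(a^*,y^*)$. This proves (3.2).

**Step 3: normal independence.** Arguing by contradiction, suppose that $J(x-u)\in N(u;\Omega_A)$ for distinct points $u=\Phi(a,s)$ and $x=\Phi(a',s')$ of $\Omega_A$. By (3.2), $J(x-u)$ annihilates every $(0,\tau_n(a,s))$. Since the $p$-th power of the norm is additive over blocks, this means that

$$\frac{\partial}{\partial s_n}\|q_n(a,s_n)-q_n(a',s_n')\|^p=0\quad\text{for all }n. \tag{3.3}$$

- **Case 1:** $a\ne a'$. Take $n$ from (3.1). The function differentiated in (3.3) is $\varepsilon_n^p(\|\gamma(s_n)\|^p+\|\gamma(s_n')\|^p)$.
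- **Case 2:** $a=a'$. Take $n$ with $s_n\ne s_n'$. The function is a positive constant times $\|\gamma(s_n)-\gamma(s_n')\|^p$.

Both cases contradict (G3), which proves (ii).

**Step 4: transfer of the test.** Up to the order of the factors, $\operatorname{epi}\widetilde F=\operatorname{epi}F\times Y$. Hence $\partial\widetilde F=\partial F\times\{0\}$ and $\partial^\infty\widetilde F=\partial^\infty F\times\{0\}$, and (b) is unchanged. For $v^*\in E^*$, formula (3.2) gives

$$(v^*,0)\in N(u;\Omega_A)\iff v^*\in N(a;A),$$

$$(v^*,0)+N(u;\Omega_A)\subset N(u;\Omega_A)\iff v^*+N(a;A)\subset N(a;A).$$

These equivalences transfer (2.1) and (2.2) in both directions. Finally, $\Omega_A$ projects onto $A$, and the level set of the lifted problem is the preimage of the original one. This gives the remaining assertions. □

It remains to construct the curve. It is a discrete relative of the Gaussian screw line of von Neumann and Schoenberg [15], with one monotone coordinate added. In geometric language it has increasing chords; cf. [16].

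**Proposition 3.2 (the auxiliary curve).** *There is a $C^1$ curve $\gamma\colon\mathbb R\to\ell^p$ satisfying* (G1)–(G3).

*Proof.* For $j\in\mathbb Z$ put $h_j(s):=c(s)e^{-(j-s)^2}$, where the smooth positive $1$-periodic function $c$ is determined by $\sum_jh_j(s)^p=1$. Define

$$\gamma(s):=(2+\tanh s,\ h(s))\in\mathbb R\oplus_p\ell^p(\mathbb Z)\cong\ell^p.$$

Gaussian decay gives the $C^1$ property and (G1). As $|s|\to\infty$, the unit vectors $h(s)$ tend to zero coordinatewise, which gives (G2). The first part of (G3) follows from $\|\gamma(s)\|^p=(2+\tanh s)^p+1$.

We have $h_j'(s)=2h_j(s)(j-\mu)$ with $\mu=\mu(s)$ independent of $j$. Differentiating the normalization yields $\sum_jh_j(s)^p(j-\mu)=0$. Also $h_j(t)/h_j(s)=Ce^{2j(t-s)}$ with $C=C(s,t)>0$. Put

$$\psi(r):=|r|^{p-1}\operatorname{sgn}r,\qquad\Psi(\xi):=\psi\big(1-Ce^{2\xi(t-s)}\big).$$

Then

$$\frac{\partial}{\partial s}\|h(s)-h(t)\|^p=2p\sum_jh_j(s)^p\,\Psi(j)(j-\mu)=2p\sum_jh_j(s)^p\big(\Psi(j)-\Psi(\mu)\big)(j-\mu).$$

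The function $\Psi$ is strictly increasing if $s>t$ and strictly decreasing if $s<t$. So the last sum has the sign of $s-t$. The same is true of $\frac{\partial}{\partial s}|\tanh s-\tanh t|^p$, and (G3) follows. □

A global minimizer of a Lipschitzian function always violates (2.4), by the Fermat rule. The following failure is therefore the largest possible.

**Corollary 3.3 (failure at every level).** *For $1<p<\infty$ and $\varepsilon>0$, there are a closed, bounded, contractible, normally independent set $\Omega\subset\ell^p$ and a coordinate functional $f$ such that:*

- *$f(\Omega)=[0,1]$, and the test (2.4) is passed at every $\bar z\in(0,1]$;*
- *every level $\bar z\in(0,1)$ contains feasible points that are not even local maximizers;*
- *$\Omega$ lies within distance $\varepsilon$ of a compact set.*

*Proof.* We lift a planar set modeled on Lelek's fan [13]. Identify $c\in\{0,1\}^{\mathbb N}$ with the point $\sum_j2c_j3^{-j}$ of the Cantor set $\mathcal C$. Put

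$$g(c):=\exp\Big(-\sum_jc_j/j\Big),\qquad A:=([0,1]\times\{0\})\cup\{(c,r)\mid c\in\mathcal C,\ 0\le r\le g(c)\}.$$

Since $g$ is upper semicontinuous, $A$ is compact. It deforms vertically onto its base, so it is contractible. We claim that

$$N(a;A)=\{v\in\mathbb R^2\mid v_2\ge0\}\quad\text{for all }a=(c,r)\in A\text{ with }r>0. \tag{3.4}$$

The inclusion "$\subset$" holds because the downward direction is feasible at all points of $A$ near $a$.

For the converse, fix $v$ with $v_2>0$ and fix $m\in\mathbb N$. Every nonnegative number is a subsum of any tail of the harmonic series. Hence there is $c'\in\mathcal C$ that shares the first $m$ digits of $c$ and has $g(c')=r$. Let $\mathcal C_k$ consist of the points sharing the first $k$ digits of $c'$. Let $a_k=(\xi_k,r_k)$ maximize $\langle v,\cdot\rangle$ on $A\cap(\mathcal C_k\times\mathbb R)$. Comparison with $(c',r)$ gives

$$r-3^{-k}|v_1|/v_2\le r_k\le\max_{\mathcal C_k}g=\exp\Big(-\sum_{j\le k}c'_j/j\Big)\longrightarrow r.$$

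Thus $a_k\to(c',r)$. Since $\mathcal C_k$ is open in $\mathcal C$ and $r_k>0$ for large $k$, we have $v\in\widehat N(a_k;A)$ for such $k$. Hence $v\in N((c',r);A)$. In finite dimensions the graph of $N(\cdot;A)$ is closed. Letting $m\to\infty$, and then taking the closure in $v$, proves (3.4).

For $f(a):=a_2$, formula (3.4) gives (2.4) at every $\bar z\in(0,1]$. Apply Theorem 3.1 with $E=(\mathbb R^2,\|\cdot\|_p)$, so that $X=\ell^p$, and take $\Omega:=\Omega_A$. It lies within $\varepsilon$ of $A\times\{0\}$. Since $g(0)=1$, we have $f(\Omega)=[0,1]$, and for $0<r<1$ the function $f$ increases along the feasible curve $r\mapsto\Phi((0,r),s)$. □

The next result is in the spirit of Klee's characterizations of compactness [10]. It shows that confining the constraints to a convex set helps only when that set already provides compactness.

**Corollary 3.4 (sharpness of compactness in Hilbert space).** *Let $C$ be a closed convex subset of a Hilbert space $H$. Theorem 2.2 remains true without compactness of $L$ for all problems with $\Omega\subset C$ if and only if every bounded closed subset of $C$ is compact. Otherwise it fails for a linear objective on a bounded contractible set.*

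*Proof.* If $C$ has the stated property, every point has a nearest point in $L$. Then $L=\Omega$ by Proposition 2.3, and (2.3) gives maximality.

Otherwise, after a translation, $C$ contains $0$ and a weakly null sequence with $\|x_n\|\ge6\delta>0$. Pass inductively to a subsequence for which the orthogonal projection of $x_n$ onto the span of its predecessors has norm at most $3\delta$ and equals $\sum_{k<n}\mu_{nk}x_k$ with $|\mu_{nk}|\le2^{-k}$. The vectors $w_n:=x_n-\sum_{k<n}\mu_{nk}x_k$ are orthogonal, and $\|w_n\|\ge3\delta$.

Put $c:=\frac13\sum_k2^{-k}x_k$. Both $c$ and $c+w_n/3$ are combinations of the $x_k$ with nonnegative coefficients of sum at most $1$, so they lie in $C$. With $e_n:=w_n/\|w_n\|$ we obtain

$$C\supset c+\overline{\operatorname{co}}\{0,\delta e_1,\delta e_2,\dots\}.$$

Take $\Omega$ from Corollary 3.3 with $p=2$ and $\varepsilon=1$. It consists of nonnegative sequences of $\ell^1$-norm at most $3$. If $U\colon\ell^2\to H$ is the isometry defined by $(e_n)$, then $c+\frac\delta3U(\Omega)\subset C$. The normal cone to this copy at the point corresponding to $u$ is $\{w\mid U^*w\in N(u;\Omega)\}$. Hence (1.2) and (2.4) are preserved. □

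**Remark 3.5 (comparisons with previous results).**

(i) Corollary 3.3 satisfies every hypothesis printed in [3, Corollary 3.5]. That statement must therefore be read as retaining the compactness assumption of the theorem from which it is derived. Our examples do not concern the convex case treated in [3, Corollary 3.6].

(ii) In finite dimensions a closed normally independent set is connected. Indeed, if it split into two nonempty closed parts, a point of one part and its nearest point in the other would violate (1.2). By Theorem 3.1, closed normally independent subsets of $\ell^2$ have the homotopy types of all separable complete metric spaces, since each such space embeds in $\ell^2$ as a closed set.

## 4. Sufficient conditions under SNC geometric constraints

The examples of Section 3 rely on alternative (b). Under the other two alternatives the situation is reversed for good norms.

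**Theorem 4.1 (sufficient conditions without compactness).** *Let the norm of $X$ be uniformly convex and uniformly smooth, and let $\Omega$ be normally independent. Suppose that $(F,\Omega)$ passes the test at $\bar z$, that (2.3) holds, and that* (a) *or* (c) *holds at each $u\in L$. Then $L=\Omega$, and $(\bar x,\bar z)$ is a global Pareto maximizer.*

*Proof.* Suppose that $S:=\Omega\setminus L$ is nonempty. It is open in $\Omega$, and by Proposition 2.3 none of its points has a nearest point in $L$. By Proposition 4.2(ii) below, $\Omega$ is SNC at no point of $S$. Thus $L$ is exactly the set of points at which $\Omega$ is SNC. By Proposition 4.2(i), $L$ is open in $\Omega$, so $S$ is closed.

Apply Proposition 4.2(ii) at $\bar x$ to the set $S$. We obtain $x\in L$ with a nearest point $u\in S$. Since $S$ is open in $\Omega$, the point $u$ is a local minimizer of $\|\cdot-x\|$ on $\Omega$. Hence $J(x-u)\in\widehat N(u;\Omega)$, contrary to (1.2). Therefore $L=\Omega$, and (2.3) completes the proof. □

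We now prove the nearest point result used above. For $\Omega=X$ it is contained in [6, 17]. Its content is that the point can be found in $\Omega$, which may be nowhere dense. The first two steps are a known form of the link between the SNC and compactly epi-Lipschitzian properties; cf. [7].

**Proposition 4.2 (nearest points from SNC sets).** *Let the norm of $X$ be uniformly convex and uniformly smooth, and let the closed set $\Omega$ be SNC at $\bar t\in\Omega$. Then:*

(i) *$\Omega$ is SNC at all its points near $\bar t$.*

(ii) *For every nonempty closed $S\subset X$, each neighborhood of $\bar t$ contains a point of $\Omega$ that has a nearest point in $S$.*

*Proof.* **Step 1.** There are a finite-dimensional subspace $V$, an open neighborhood $U$ of $\bar t$, and $\kappa>0$ such that

$$\|x^*\|\le\kappa\|x^*|_V\|\quad\text{for all }x\in\Omega\cap U,\ x^*\in\widehat N(x;\Omega). \tag{4.1}$$

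If not, we can choose inductively unit normals $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar t$, and increasing finite-dimensional subspaces $V_k$, such that

$$\|x_k^*|_{V_k}\|\le1/k,\qquad\|y^*|_{V_k}\|\ge\|y^*\|/2\ \text{ for }y^*\in\operatorname{span}\{x_1^*,\dots,x_{k-1}^*\}.$$

By reflexivity, a subsequence of $(x_k^*)$ converges weakly. Its limit lies in the closed span of the $x_k^*$ and vanishes on every $V_k$, so it is zero. This contradicts the SNC property. Estimate (4.1) implies (i).

**Step 2.** Let $G$ be the restriction to $\Omega$ of the quotient map $X\to X/V$. The Fréchet normals to its graph over $x$ are the pairs $(y^*+x^*,-y^*)$ with $y^*\in V^\perp$ and $x^*\in\widehat N(x;\Omega)$. For $x\in U$, (4.1) gives $\|y^*\|\le(1+\kappa)\|y^*+x^*\|$. Apply the covering criterion and shrink $U$. We get $M>0$ such that, for all $x\in\Omega\cap U$, all small $\lambda>0$, and all unit vectors $h$,

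$$x+\lambda(h+k)\in\Omega\quad\text{for some }k\in V\text{ with }\|k\|\le M. \tag{4.2}$$

**Step 3.** To prove (ii), we may assume that $\bar t\notin S$. Shrink $U$ so that it lies in the prescribed neighborhood and $d:=\operatorname{dist}(\cdot,S)$ is bounded away from zero on it. Call a sequence $(u_n)\subset S$ *minimizing for* $x$ if $\|x-u_n\|\to d(x)$. For $x\in\Omega\cap U$, let $D(x)\subset V^*$ be the set of limits of $J(x-u_n)|_V$ along minimizing sequences.

The sets $D(x)$ are nonempty and lie in the compact unit ball of $V^*$. The graph of $D$ is closed, because $J$ is uniformly continuous away from the origin. So $D$ is upper semicontinuous. By Fort's theorem it is lower semicontinuous at every point of a dense set $\mathcal G\subset\Omega\cap U$.

*Claim.* Let $x\in\mathcal G$, let $(u_n)$ be minimizing for $x$, and let $\eta>0$. Then there are an index $n$, a point $x'\in\mathcal G$ with $\|x'-x\|\le\eta$, and a minimizing sequence for $x'$ contained in $u_n+\eta\mathbb B$.

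To prove the claim, pass to a subsequence with $J(x-u_n)|_V\to b\in D(x)$. For small $\lambda>0$, choose a term $u=u_n$ with

$$\|x-u\|\le d(x)+\lambda^2,\qquad\|J(x-u)|_V-b\|\le\lambda.$$

Put $h:=(u-x)/\|u-x\|$ and take $k$ from (4.2). Choose $x'\in\mathcal G$ within $\lambda^2$ of $x+\lambda(h+k)$. As $\lambda\downarrow0$ we have $x'\to x$, so lower semicontinuity at $x$ provides $b'\in D(x')$ with $b'\to b$. There is a minimizing sequence for $x'$ all of whose terms $u'$ satisfy

$$\|x'-u'\|\le d(x')+\lambda^2,\qquad\|J(x'-u')|_V-b'\|\le\lambda.$$

Uniform smoothness gives, uniformly in these $u'$,

$$d(x')\le\|x'-u\|\le d(x)-\lambda+\lambda\langle b,k\rangle+o(\lambda),$$

$$d(x)\le\|x-u'\|\le d(x')-\lambda\langle J(x'-u'),h\rangle-\lambda\langle b,k\rangle+o(\lambda).$$

When we add these inequalities, the terms with $k$ cancel, and we obtain $\langle J(x'-u'),-h\rangle\ge1-o(1)$. By uniform convexity, the unit vectors in the directions $x'-u'$ and $x-u$ differ by $o(1)$. Both vectors have length $d(x)+o(1)$, and $x'\to x$. Hence $\|u'-u\|=o(1)$ uniformly in $u'$, and the claim follows.

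**Step 4.** Take $x_0\in\mathcal G$ and $\eta_j>0$ such that the closed ball of radius $\sum_j\eta_j$ about $x_0$ lies in $U$. Apply the claim repeatedly, each time to the minimizing sequence just produced, and call the selected term $w_j$. We obtain $x_j\in\Omega$ and $w_j\in S$ with

$$\|x_{j+1}-x_j\|\le\eta_j,\qquad\|w_{j+1}-w_j\|\le\eta_j,\qquad\|x_{j+1}-w_j\|\le d(x_{j+1})+\eta_j.$$

The limits $x\in\Omega\cap U$ and $w\in S$ satisfy $\|x-w\|=d(x)$. □

The last theorem shows that uniform convexity cannot simply be omitted from Theorem 4.1. The use of flat pieces of the sphere to destroy nearest points is related to Konyagin's construction [11]; see also [4].

**Theorem 4.3 (failure in every infinite-dimensional space after renorming).** *Let $X$ be an infinite-dimensional Banach space with a smooth norm $\|\cdot\|_0$, and let $\varepsilon>0$. There is a smooth norm with $\|\cdot\|_0\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_0$, uniformly smooth if $\|\cdot\|_0$ is, with the following property. Some closed bounded set $\Omega$ is normally independent and SNC at all its points, and some convex Lipschitzian function $f$ satisfies (2.4) at a value $\bar z\in f(\Omega)$ that is not its maximum on $\Omega$.*

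*Proof.* **Step 1: the norm.** Take $e_0\in X$ and $e_0^*\in X^*$ of norm one with $\langle e_0^*,e_0\rangle=1$. Fix $\eta>0$ with $(1+\eta)(1+2\eta)\le1+\varepsilon$. Rounding the corners of the unit square symmetrically gives a smooth norm $\nu$ on $\mathbb R^2$ that lies between the maximum norm and $1+\eta$ times it, and satisfies $\nu(\alpha,\beta)=|\beta|$ for $|\beta|\ge(1+\eta)|\alpha|$. Put

$$e^*:=(1+2\eta)e_0^*,\qquad e:=e_0/(1+2\eta),\qquad\|x\|:=\nu(\|x\|_0,\langle e^*,x\rangle).$$

This norm has the stated bounds and smoothness. It coincides with $e^*$ near $e$, and $\|e\|=\|e^*\|=1$. With $W:=\ker e^*$, there is thus $r>0$ such that

$$J(y+te)=(\operatorname{sgn}t)\,e^*\quad\text{for }y\in W,\ \|y\|<r|t|. \tag{4.3}$$

**Step 2: the set.** Choose unit vectors $v_k\in W$, each at distance $1$ from the span of its predecessors. The point $(1-\lambda)v_l+\lambda v_{l+1}$, $0\le\lambda\le1$, is at distance at least $\max\{\lambda,1-2\lambda\}\ge1/3$ from $\operatorname{span}\{v_1,\dots,v_{l-1}\}$. Hence nonadjacent segments of the polygonal path $v_1v_2v_3\dots$ are at least $1/3$ apart.

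Subdivide each segment into finitely many parts, so finely that the consecutive vertices $y_1=v_1,y_2,\dots$ satisfy $\sigma_1\le2^{-8}$, where

$$\sigma_n:=2\sum_{m\ge n}\|y_{m+1}-y_m\|^2.$$

On $B:=\{y\in W\mid\|y\|\le2\}$ define

$$\phi_0(y):=2^{-11}\|y-y_1\|^2+2^{-7},\qquad\phi_n(y):=\|y-y_n\|^2+\sigma_n\ \ (n\ge1),\qquad\phi:=\inf_{n\ge0}\phi_n.$$

Since $\phi_0<1/64$ on $B$, the inequality $\phi_n(y)\le\phi_0(y)$ with $n\ge1$ forces $\|y-y_n\|<1/8$. A ball of radius $1/7$ contains only finitely many vertices. Thus $\phi$ is locally the minimum of finitely many $\phi_n$, and $\phi=\phi_0$ where $\|y\|\ge3/2$. It is also $6$-Lipschitzian on $B$. With $y_0:=y_1$, the unique minimizer of $\phi_n$ is $y_n$, and

$$\phi(y_n)\le\phi_{n+1}(y_n)<\phi_n(y_n)\quad\text{for all }n\ge0. \tag{4.4}$$

Put $g:=4/r+\phi/30$ and

$$\Omega^\pm:=\{y\pm g(y)e\mid y\in B\},\qquad\Omega:=\Omega^+\cup\Omega^-.$$

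The two sheets are closed, bounded, and a positive distance apart.

**Step 3: normals.** We treat $\Omega^+$; for $\Omega^-$ replace $e$ by $-e$. Let $u=y+g(y)e$, $x^*\in N(u;\Omega)$, and $\tau:=\langle x^*,e\rangle$. Then

$$\langle x^*,y'-y\rangle\le\tfrac15|\tau|\,\|y'-y\|\quad\text{for all }y'\in B. \tag{4.5}$$

If $\tau<0$, there is moreover $n$ with $\phi_n(y)=\phi(y)$ and

$$\langle x^*,y'-y\rangle\le\tfrac1{30}|\tau|\big(\phi_n(y')-\phi_n(y)\big)\quad\text{for all }y'\in B. \tag{4.6}$$

For Fréchet normals, both estimates follow by moving in $\Omega^+$ over the segment $[y,y']$. The first uses the Lipschitz bound, and the second uses $\phi\le\phi_n$ and the convexity of $\phi_n$. They pass to limiting normals, since by local finiteness $n$ is constant along a subsequence.

Taking the supremum over $y'$ in (4.5) gives $2\|x^*|_W\|\le\langle x^*,y\rangle+\frac45|\tau|$. This proves that $\Omega$ is SNC at every point.

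Suppose that $x^*=J(x-u)\in N(u;\Omega)$ for some $x\in\Omega\setminus\{u\}$ lying over $y'\in B$.

- **Case 1:** $x\in\Omega^+$. We have $|\tau|\le1$ and $\|y'-y\|\le2\|x-u\|$. By (4.5),
$$\|x-u\|=\langle x^*,y'-y\rangle+\tau(g(y')-g(y))\le\tfrac25\|y'-y\|\le\tfrac45\|x-u\|,$$
which is impossible.
- **Case 2:** $x\in\Omega^-$. By (4.3), $x^*=-e^*$. Then (4.6) says that $y$ minimizes $\phi_n$ on $B$ for some $n$ with $\phi_n(y)=\phi(y)$. This contradicts (4.4).

Hence $\Omega$ is normally independent.

**Step 4: the objective.** Take $\ell\in X^*$ with $\langle\ell,e\rangle=0$ that attains its maximum over $B$, this maximum being $2$. Define

$$f(x):=\langle\ell,x\rangle+\tfrac{5r}4\max\{\langle e^*,x\rangle,0\},\qquad\bar z:=2.$$

Then $f\ge3$ on $\Omega^+$, while $f=\ell$ near $\Omega^-$ and $\max_{\Omega^-}f=2$.

Let $u\in\Omega$ with $f(u)=2$. Then $u=y-g(y)e$ with $\langle\ell,y\rangle=\|y\|=2$, and $\partial f(u)=\{\ell\}$. Estimate (4.5) with $y'=0$ shows that $-\ell\notin N(u;\Omega)$. Since $u$ maximizes $\ell$ on $\Omega$, we have $\ell\in N(u;\Omega)$. As $\phi=\phi_0$ near $y$, the set $\Omega$ is, near $u$, the image of the convex set $B$ under a $C^1$ diffeomorphism of $X$. So $N(u;\Omega)$ is a convex cone, and (2.4) follows. □

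In finite dimensions, Proposition 2.3 gives $L=\Omega$ at once. We therefore obtain a characterization.

**Corollary 4.4 (characterization of finite dimension).** *A Fréchet smooth Banach space is finite-dimensional if and only if Theorem 2.2 holds in it without compactness of $L$ for every equivalent smooth norm.*

## 5. Concluding remarks

In infinite-dimensional Hilbert spaces and in $\ell^p$ with $1<p<\infty$, the role of the compactness assumption in [3, Theorem 3.2] is now determined. It is redundant under alternatives (a) and (c). Under (b) it cannot be replaced by boundedness, contractibility, and closeness to a compact set, even when these hold together and the objective is linear.

Two questions about a prescribed norm remain open. Theorem 4.3 changes the norm, and we do not know whether every smooth norm on an infinite-dimensional space admits a counterexample under (b). We also do not know whether Theorem 4.1 extends to reflexive spaces whose smooth norm has the Kadec–Klee property, as the theorems of Lau and Konyagin might suggest.
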